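\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Online Mobile Facility Location on General Metrics:\\
Ratio $1+\eps$ with a Near-Linear Additive Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online mobile facility location} (OMFL), $k$ facilities may be relocated while requests arrive one by one. At any time, an algorithm is charged for all of its movement so far and for the current distances from the requests to their nearest facilities. Ghodselahi and Kuhn achieved competitive ratio $1+\eps$ on \emph{uniform} metrics, with an additive term that is nearly linear in $k$. They left general metrics open.

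We obtain such a guarantee on every finite metric. If the diameter is $D$ and $0<\eps\le1$, our deterministic algorithm is $(1+\eps)$-competitive with additive term
$O\big(\frac{kD}{\eps}\cdot\frac{\log k}{\log(2+\eps\log k)}\big)$.
This term does not depend on the number of points, the number of requests or the aspect ratio. The algorithm solves $k$-median instances exactly, so it is not efficient.

We prove matching deterministic lower bounds in two regimes. For fixed $\eps$, the optimal additive term is $\Theta(kD\log k/\log\log k)$, so general metrics are no harder than uniform ones. For $\eps\le k^{-\Omega(1)}$, it is $\Theta(kD\log k/\eps)$, which exceeds the uniform bound by a factor of $\log k$. A gap remains between the two regimes. Finally, for one choice of parameters, we show that the movement-only variant M-OMFL on $n$ uniform points has exponential deterministic and at least linear randomized competitive ratio.
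\end{abstract}

\section{Introduction}

A provider with a fixed fleet of movable depots wants to stay close to a growing set of permanent customers. Recomputing the best placement after every new customer gives perfect service, but it may send the whole fleet back and forth. Never moving is free, but the service may become very poor. How far must the fleet travel if its placement is to be almost optimal at all times?

Ghodselahi and Kuhn \cite{GK} formalized this question as the online mobile facility location (OMFL) problem and answered it when all distances are equal. They regarded this as a first step toward general metrics and proposed to continue with random tree embeddings. Such embeddings lose a logarithmic factor, which would destroy a ratio close to $1$. We work directly in the given metric and keep the ratio $1+\eps$, without randomization.

\para{Paper Outline} The remainder of this section presents OMFL and its variant M-OMFL, each with our results and the related work. Section~\ref{sec:upper} proves our main result, the upper bound for OMFL. Sections~\ref{sec:lower} and~\ref{sec:momfl} contain the lower bounds for OMFL and M-OMFL. Section~\ref{sec:conclusion} lists open questions.

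\subsection{Online Mobile Facility Location (OMFL)}

\subsubsection{Problem Definition}

Let $(V,d)$ be a finite metric space of diameter $D>0$, and let $k\ge2$. A \emph{configuration} is a multiset of $k$ points, the positions of the facilities. The distance $d(F,F')$ between two configurations is the cost of a cheapest perfect matching between them. An online algorithm starts in a configuration $F_0$. At time $t=1,2,\dots$ it sees a request $x_t\in V$ and then chooses a configuration $F_t$. The \emph{assignment cost}, its optimum, and the \emph{movement cost} are
\[
S_t(F):=\sum_{i\le t}d(x_i,F),\qquad S_t^*:=\min_F S_t(F),\qquad M_t:=\sum_{i\le t}d(F_{i-1},F_i).
\]
The total cost is $\cost_t:=S_t(F_t)+M_t$. The offline optimum is $\OPT_t:=\min_F\{S_t(F)+d(F_0,F)\}$. Note that $S_t^*$ is nondecreasing in $t$ and that
\begin{equation}\label{eq:opt}
S_t^*\le \OPT_t\le S_t^*+kD .
\end{equation}
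Logarithms are binary. Hidden constants are absolute unless a parameter is said to be fixed.

\subsubsection{Our Results}

For $s\ge1$, define
\[
\varphi(s):=\frac{s\log k}{\log\big(2+\frac{\log k}{s}\big)}\ \le\ s\log k .
\]

\begin{theorem}\label{thm:upper}
On every finite metric and from every initial configuration, each of the following guarantees is achieved at all times $t$ by some deterministic online algorithm.
\begin{enumerate}[(a)]
\item For any given $\eps\in(0,1]$: \ $\cost_t\le(1+\eps)S_t^*+O\big(kD\,\varphi(1/\eps)\big)$.
\item For any given $\beta>0$: \ $S_t(F_t)\le S_t^*+\beta$ and $M_t=O\big(kD\,\varphi(1+S_t^*/\beta)\big)$.
\item $\cost_t\le S_t^*+O\big(\sqrt{kD\log k\cdot S_t^*}+kD\log k\big)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:opt}, the bounds also hold with $\OPT_t$ in place of $S_t^*$. We do not restrict computation, and the algorithms compute optimal $k$-median solutions.

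\begin{theorem}\label{thm:lower}
There are constants $c,k_0>0$ with the following property. For all $k\ge k_0$ and $\eps\in(0,1]$, there is a finite metric of diameter $1$ on which no deterministic online algorithm guarantees, at all times,
\[
\cost_t\le(1+\eps)\,\OPT_t+c\,k\Big(\frac{\log k}{\log\log k}+\frac1\eps\log\min\{k,1/\eps\}\Big).
\]
\end{theorem}

For deterministic algorithms, the two theorems determine the best additive term in the following regimes, where $\delta>0$ is fixed.
\begin{center}
\begin{tabular}{l|c|c}
 & uniform metrics \cite{GK} & general metrics (this paper)\\ \hline
fixed $\eps\in(0,1]$ & $\Theta(kD\log k/\log\log k)$ & $\Theta(kD\log k/\log\log k)$\\
$\eps\le k^{-\delta}$ & $O(kD/\eps)$ & $\Theta(kD\log k/\eps)$
\end{tabular}
\end{center}
Between these regimes our bounds do not match. The factor $kD\log k$ under the root in (c) is optimal as well. This follows from $\sqrt{\gamma\,\OPT_t}\le\eps\,\OPT_t+\gamma/(4\eps)$ by letting $\eps\to0$ in Theorem~\ref{thm:lower}.

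\subsubsection{Related Work}

Offline mobile facility location goes back to Demaine et al.\ \cite{Demaine} and has constant-factor approximations \cite{FS,AFS}. The closest work to ours is \cite{GK}. On uniform metrics with $D=1$, it obtains ratio $1+\eps$ with additive term $O(k\log k+k/\eps)$. For fixed $\delta>0$ and $\eps\ge\log\log k/\log^{1-\delta}k$, the term improves to $O(k\log k/\log\log k)$. That analysis also covers more general service costs, but it needs the cost to be a sum of separate terms, one for each point. The first term of Theorem~\ref{thm:lower} comes from the lower bound execution of \cite{GK}. The second term is new.

In \emph{consistent clustering}, one maintains an approximate $k$-median solution for $t$ arriving points and counts the changes of centers. Lattanzi and Vassilvitskii \cite{LV} achieved a constant approximation with $k^2\,\mathrm{polylog}$ changes, and Guo et al.\ \cite{GKLX} obtained such a bound by local search. Fichtenberger et al.\ \cite{FLNS} reduced the number of changes to $k\,\mathrm{polylog}$. Chan et al.\ \cite{CJWZ} reached approximation $1+\eps$ with $k\,\mathrm{polylog}$ changes, given an exact offline solver. The polylogarithmic factors depend on $t$ and on the aspect ratio, and $\Omega(k\log(t/k))$ changes are necessary \cite{LV}. Charging $D$ for every change therefore does not give an additive term that is independent of the request sequence.

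Coester, Huang and Mitzenmacher \cite{CHM} study moving centers that pay a clustering cost in every round. Their model contains the $k$-server problem, so ratios close to $1$ are impossible there.

Several of our ingredients have predecessors. A rising lower bound on the cost of removing a facility drives the analysis in \cite{GK}. Lemma~\ref{lem:rigid} is a distance version of an insight of \cite{FLNS}: if few centers can be dropped, then good solutions resemble each other. Placing a facility once nearby requests have accumulated enough cost is the principle of Fotakis's algorithm for online facility location \cite{Fotakis}. Our main additions are a temporary reweighting of requests, which saves the factor $\log\log k$, and a charging argument that is independent of the number of distance scales.

\subsection{M-OMFL}

\subsubsection{Problem Definition}

In M-OMFL \cite{GK}, parameters $\alpha$ and $\beta$ are given, and $F$ is \emph{feasible} at time $t$ if $S_t(F)<\alpha S_t^*+\beta$. Online and offline algorithms must both be feasible at all times, and they pay only for movement.

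\subsubsection{Our Results}

\begin{theorem}\label{thm:momfl}
Consider M-OMFL on the uniform metric with $n=2k$ points, $\alpha=1$ and $\beta=k$. Every deterministic online algorithm has competitive ratio at least $\binom nk-1$. Every randomized one has ratio $\Omega(n)$ against an oblivious adversary.
\end{theorem}

\subsubsection{Related Work}

Ghodselahi and Kuhn \cite{GK} proved a deterministic lower bound of $n/2$ for all admissible $\alpha$ and $\beta$. They asked whether it is tight and whether randomization allows a sublinear ratio. For the parameters above, both answers are negative. The proof is a short reduction from the server lower bounds of \cite{MMS,BCR}.

\section{OMFL: An Upper Bound Analysis}\label{sec:upper}

Theorem~\ref{thm:upper} follows by doubling from the next statement.

\begin{proposition}\label{prop:epoch}
Let $0<b\le U$ and $s:=U/b$. There is a deterministic online algorithm that can be started at any time $t_0$ in any configuration and has the following property. As long as $S_t^*+b\le U$, it keeps $S_t(F_t)\le S_t^*+b$, and its total movement is $O(kD\,\varphi(s))$.
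\end{proposition}

\subsection{Algorithm Description}

Let $B$ be the largest power of two that is at most $\max\{1,\sqrt{(\log k)/s}\}$. The algorithm gives each request $x_i$ a weight $\omega_i\in\{1,B\}$. Requests that have not yet arrived have weight $0$. Write
\[
S^\omega(X):=\sum_i\omega_i\,d(x_i,X).
\]
The \emph{removal cost} of a facility $u\in F$ is $S^\omega(F-u)-S^\omega(F)$. The \emph{gain} of a point $v$ is $S^\omega(F)-S^\omega(F+v)$. Besides the weights and its configuration $F$, the algorithm maintains a \emph{price} $\lambda\in[U/k,U]$, initially $U/k$, and a \emph{pool} of requests.

Time is divided into \emph{windows}, the first of which starts at $t_0$. If the current window started at time $\tau$, the next one starts at the first time $t$ with
\[
(B-1)(S_t^*-S_\tau^*)>b/2 .
\]
When a window starts at time $t$, the algorithm sets the weights of $x_1,\dots,x_t$ to $1$, empties the pool, and sets $\lambda:=\max\{U/k,\lambda/B\}$. It then moves to a configuration that minimizes $S_t$ and executes Steps 4 and 5 below. At every other time $t$, it executes all five steps.

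\begin{enumerate}
\item \textbf{Record.} Let $\delta_t:=d(x_t,F)$. The \emph{loss} of $x_t$ is $\ell_t:=\min\{1,\delta_t/\lambda\}$. The \emph{ball} of $x_t$ is the closed ball of radius $\ell_t\lambda/B$ around it. Neither changes later. Give $x_t$ weight $1$ and add it to the pool.
\item \textbf{Batch.} Check whether some point $v$ lies in the balls of pool requests with total loss at least $1$. If so, choose one such $v$. The pool requests whose balls contain $v$ form a \emph{batch}. Remove them from the pool and give them weight $B$. Move to $v$ a facility whose removal cost was smallest at the end of time $t-1$.
\item \textbf{Reset.} If $S^\omega(F)>S_t^*+b$, move to a configuration that minimizes $S_t$.
\item \textbf{Improve.} While moving a single facility from some $u$ to some $v$ lowers $S^\omega(F)$ by more than $\lambda\, d(u,v)/D$, make such a move.
\item \textbf{Raise the price.} While $\lambda<U$ and all removal costs exceed $\lambda$, set $\lambda:=\min\{2\lambda,U\}$.
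\end{enumerate}

Step 4 terminates because there are finitely many configurations. Within a window, the weights and the price never decrease.

\subsection{Analysis Overview}

A low price means that some facility is cheap to give up. A high price means that all good configurations are close to each other: their distance is $O(UD/\lambda)$. A reset lowers the weighted cost by at least $b/2$. Hence one unit of loss, which adds $O(\lambda)$ to that cost, causes $O(sD)$ movement.

It remains to bound the total loss. We compare with a final optimal configuration and group the requests by a nearby optimal center $z$ and by the scale of $\delta_t$. There can be arbitrarily many groups. However, all but $O(k\log k)$ of them are isolated at their scale, and Step 4 keeps the total loss of the isolated groups small.

In the other groups, a constant amount of loss near $z$ creates requests of weight $B$. Unless the price rises or the window ends, these requests hold a facility $B$ times closer to $z$ than before. A constant loss therefore skips about $\log B$ scales. The extra weights do little harm, since the requests of one window are very cheap for the current optimum.

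\subsection{Upper Bound Analysis}

Fix a time $T\ge t_0$ with $S_T^*+b\le U$, and consider the execution up to $T$. Let $N$ be the number of windows and let $\mathcal L$ be the sum of all losses. Since $S_T^*\le U$,
\begin{equation}\label{eq:windows}
N\le1+2(B-1)s .
\end{equation}

\subsubsection{Assignment Cost and Movement Cost}

\begin{lemma}\label{lem:inv}
The following hold at the end of every time $t$.
\begin{enumerate}[(i)]
\item Every minimizer $O_t$ of $S_t$ has $S^\omega(O_t)\le S_t^*+b/2$. Moreover, $S_t(F)\le S^\omega(F)\le S_t^*+b\le U$.
\item No move of one facility from $u$ to $v$ lowers $S^\omega(F)$ by more than $\lambda\,d(u,v)/D$.
\item Every point has gain at most $2\lambda$.
\item The pool requests whose balls contain any given point have total loss less than $1$.
\end{enumerate}
Furthermore, every batch has total loss less than $2$, and a request of loss $1$ joins a batch at once.
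\end{lemma}

\begin{proof}
Let the current window start at $\tau$. Only requests that arrived after $\tau$ can have weight above $1$. Their distances to $O_t$ sum to $S_t^*-S_\tau(O_t)\le S_t^*-S_\tau^*$. By the definition of windows, $S^\omega(O_t)\le S_t^*+b/2$. The rest of (i) follows from Step 3, or from the move at the start of a window, because Step 4 only lowers $S^\omega(F)$.

Property (ii) holds after Step 4 and is preserved when $\lambda$ grows.

If $\lambda=U$, then (iii) follows from (i). Otherwise some facility $u$ has removal cost at most $\lambda$. Adding a point $v$ does not increase the cost of removing $u$. So moving $u$ to $v$ lowers $S^\omega$ by at least the gain of $v$ minus $\lambda$. By (ii), this amount is at most $\lambda$.

We prove (iv) by induction. If it holds at time $t-1$, then a batch at time $t$ contains $x_t$ and has total loss less than $2$. After the batch is removed, the pool is a subset of the previous pool. If no batch is formed, (iv) holds by the test in Step 2. Finally, a request lies in its own ball, so by (iv) it cannot stay in the pool if its loss is $1$.
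\end{proof}

\begin{lemma}\label{lem:rigid}
At the end of every time $t$, any two configurations $X,X'$ with $S^\omega(X),S^\omega(X')\le U$ satisfy $d(X,X')\le16\,UD/\lambda$.
\end{lemma}

\begin{proof}
If $\lambda=U/k$, use $d(X,X')\le kD$. Otherwise, we claim that there are real weights $0\le\omega'\le\omega$ and a configuration $G$ such that $S^{\omega'}(G)\le U$ and all removal costs in $G$ under $\omega'$ exceed $\lambda/2$. Whenever Step 5 raises the price, the current weights and configuration have this property. They keep it while the weights grow. When a new window divides the price by $B$, we replace $\omega'$ by $\omega'/B$. This proves the claim.

Assign each request to a nearest facility of $G$. For $g\in G$, let $m_g$ be the $\omega'$-weight assigned to $g$, and let $\sigma_g:=d(g,G-g)$. The removal cost of $g$ is at most $m_g\sigma_g$, so $m_g\sigma_g>\lambda/2$. The triangle inequality gives
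\[
\sum_g m_g\,d(g,X)\le S^{\omega'}(G)+S^{\omega'}(X)\le2U,
\qquad\text{and hence}\qquad
\sum_g\frac{d(g,X)}{\sigma_g}\le\frac{4U}{\lambda}.
\]
Match every $g$ with $d(g,X)<\sigma_g/2$ to a nearest facility of $X$. These facilities are distinct, because the open balls of radius $\sigma_g/2$ around the points $g$ are disjoint. Match the remaining facilities arbitrarily. In both cases, the edge at $g$ has length at most $2D\,d(g,X)/\sigma_g$. Thus $d(G,X)\le8UD/\lambda$, and the same holds for $X'$.
\end{proof}

\begin{lemma}\label{lem:move}
The total movement is $O\big(sD\,(kN+\mathcal L)\big)$.
\end{lemma}

\begin{proof}
The moves at the starts of windows cost at most $kDN$. There are at most $\mathcal L$ batches, and their moves cost at most $D\mathcal L$. For Steps 3 and 4 we use the potential
\[
\Psi:=\min\{S^\omega(F),U\}/\lambda\ \in[0,k].
\]

We first bound its increases. The start of a window adds at most $k$. If no batch is formed at time $t$, then $\ell_t<1$ and Step 1 adds at most $\ell_t$. If a batch is formed, then Steps 1 and 2 together add at most $3$. This is clear if $\lambda=U$. If $\lambda<U$, removing the chosen facility costs at most $\lambda$ under the old weights. The new weights then add at most $B$ times the sum of the radii of the balls in the batch. That is at most $2\lambda$, because the batch has loss less than $2$ and the price has not decreased during the window. No other step increases $\Psi$. So $\Psi$ decreases by at most $kN+4\mathcal L$ in total.

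A move in Step 4 has length at most $D$ times the resulting decrease of $\Psi$. Now consider a reset to $O_t$. Under the weights at the end of time $t-1$, both $F_{t-1}$ and $O_t$ cost at most $U$. We apply Lemma~\ref{lem:rigid} and allow for one move in Step 2. This shows that the reset has length at most $16UD/\lambda+D\le17UD/\lambda$. By Lemma~\ref{lem:inv}(i), it lowers $\Psi$ by at least $b/(2\lambda)$. Its length is thus at most $34sD$ times the decrease.
\end{proof}

\subsubsection{Total Loss}

Let $O$ be the set of points of a configuration that minimizes $S_T$. Then $|O|\le k$ and $S_T(O)\le U$. Put $E:=100B$. A \emph{scale} is a number $2^i$ with $i\in\mathbb Z$.

Order $O$ by farthest-first traversal \cite{Gonzalez}. For a scale $a$, let $Z_a$ be the shortest nonempty prefix such that every point of $O$ is within $a/E$ of $Z_a$. The points of $Z_a$ are more than $a/E$ apart, and $Z_{a'}\subseteq Z_a$ for $a'\ge a$. A \emph{pair} $(z,a)$ consists of a scale $a$ and a point $z\in Z_a$. Its \emph{isolation} is $R(z,a):=d(z,Z_a\setminus\{z\})$, which is $\infty$ if $Z_a=\{z\}$.

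\begin{lemma}\label{lem:pairs}
For every $\rho\ge1$, there are $O(k\log(\rho E))$ pairs with $R(z,a)\le\rho a$.
\end{lemma}

\begin{proof}
Let $j:=\lceil\log(2\rho E)\rceil$. Fix $a$ and put $Z':=Z_{2^ja}$. The points of $Z'$ are more than $2\rho a$ apart. So if $z\in Z'$ has $R(z,a)\le\rho a$, then its nearest neighbor in $Z_a$ lies outside $Z'$, and different such $z$ have different neighbors. Hence at most $2|Z_a\setminus Z'|$ pairs of scale $a$ qualify. A point of $O$ lies in $Z_a\setminus Z_{2^ja}$ for at most $j$ scales $a$, so the total is at most $2kj$.
\end{proof}

Consider a request $x_t$ with positive loss. Its \emph{scale} is the scale $a$ with $a\le\delta_t<2a$. We have $\ell_t\le k\delta_t/U$. Two kinds of requests are easy to handle.
\begin{itemize}
\item Suppose $\delta_t>2U$. Assign all requests to nearest points of $O$. If an earlier request $y$ were assigned to the same point as $x_t$, then $\delta_t\le d(x_t,y)+d(y,F_{t-1})\le2U$. So there are at most $k$ such requests, and their total loss is at most $k$.
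\item Suppose $d(x_t,O)>a/E$. Then $\ell_t\le2Ek\,d(x_t,O)/U$. These losses sum to at most $2Ek$.
\end{itemize}
Every other request of positive loss is put into the \emph{group} of one pair $(z,a)$, where $a$ is its scale and
\begin{equation}\label{eq:group}
d(x_t,z)\le\frac{2a}{E}=\frac{a}{50B}.
\qquad\text{This implies}\qquad
0.98a\le d(z,F_{t-1})\le2.02a .
\end{equation}
We call a pair $(z,a)$ \emph{marked} if
\[
U/k\le a\le2U,\qquad\text{or}\qquad D/k^2\le a\le D,\qquad\text{or}\qquad R(z,a)\le12k^2a .
\]

\begin{lemma}\label{lem:unmarked}
The groups of unmarked pairs have total loss $O(Bk)$.
\end{lemma}

\begin{proof}
It suffices to show that the values $\delta_t$ in these groups sum to $O(BU)$. Consider an unmarked pair $(z,a)$ whose group has $n\ge1$ requests, and write $R:=R(z,a)$. Since $a\le\min\{2U,D\}$, we have $a<U/k$, $a<D/k^2$ and $R>12k^2a$.

Let $x_t$ be the last request of the group, and consider the state at the end of time $t-1$. Assign every request to a nearest facility. Let $A$ be the set of facilities that serve at least one of the other $n-1$ requests of the group. By \eqref{eq:group}, the distance of each $u\in A$ from $z$ is between $0.98a$ and $3a$. Call a request served by $A$ \emph{inner} if it is within $a/10$ of $z$, and \emph{outer} otherwise. Let $Y(z,a)$ be the total weight of the outer requests.

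Suppose that one facility $u\in A$ moves to $z$. The distance of each of its inner requests decreases by at least $a/2$. The distance of each of its outer requests increases by at most $3a$. No other distance increases. By Lemma~\ref{lem:inv}(ii), the net weighted decrease is at most $3Ua/D$. Summing over $u\in A$ gives
$(n-1)a/2\le3a\,Y(z,a)+3kUa/D$.
The values $\delta$ of the group therefore sum to at most
\begin{equation}\label{eq:chain}
2an\le2a+12kUa/D+12a\,Y(z,a).
\end{equation}
There are at most $k$ pairs per scale. Since $a<U/k$ and $a<D/k^2$, the first two terms of \eqref{eq:chain} sum to $O(U)$ over all the groups. For the third term, we split the outer requests $y$ into two classes.

If $d(y,z)<R/2$, then $z$ is the unique nearest point to $y$ in $Z_a$. So $y$ is in this class for at most one pair per scale. Moreover, $d(y,O)\ge d(y,z)-a/E>a/12$. The scales at which $y$ is counted thus sum to at most $24\,d(y,O)$. All weights are at most $B$, so this class contributes at most $24BU$ to $\sum a\,Y(z,a)$.

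If $d(y,z)\ge R/2$, then $y$ is at distance at least $R/2-3a\ge R/4$ from its facility. By Lemma~\ref{lem:inv}(i), such requests have total weight at most $4U/R$. This class contributes at most $4U\sum a/R(z,a)$. We sort the pairs of finite isolation by $j=\lceil\log(R/a)\rceil$ and apply Lemma~\ref{lem:pairs}. Since $\log E=O(\log k)$,
\[
\sum\frac{a}{R(z,a)}\le\sum_{j\ge\log(12k^2)}O\big(k(j+\log E)\big)\,2^{1-j}=O(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:marked}
The groups of marked pairs have total loss $O\big(kN+k\log k/\log(2B)\big)$.
\end{lemma}

\begin{proof}
Let $m:=\log(2B)$. Call a pair $(z,a)$ \emph{relevant} if $(z,a')$ is a marked pair for some $a'$ with $a\le a'\le2Ba$. A relevant pair either has one of $O(\log k)$ scales or satisfies $R(z,a)\le R(z,a')\le24Bk^2a$. By Lemma~\ref{lem:pairs}, there are $O(k\log k)$ relevant pairs.

Fix $z\in O$, and let $\nu_z$ be the number of its relevant pairs. Let $\nu(a)$ be the number of those that have scale at least $a$. Then $\nu$ is nonincreasing, and
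\begin{equation}\label{eq:nu}
\nu(2^ja)\ge\nu(a)-j\quad\text{for integers }j\ge0,\qquad
\nu\Big(\frac a{2B}\Big)=\nu(a)+m\quad\text{if $(z,a)$ is marked.}
\end{equation}

List all requests in the groups of the marked pairs of $z$ in order of arrival. Within each window, cut the list greedily into \emph{chunks} of total loss in $[17,18)$. This leaves a remainder of loss less than $17$ per window. Number the chunks $1,\dots,n$. Let $a_i$ be the largest scale in chunk $i$, and let $\lambda_i$ be the price when its first request arrives.

For $i<n$, take a request $x_t$ of scale $a:=a_{i+1}$ in chunk $i+1$. Let $\lambda_i'$ be the price when $x_t$ arrives. Put $B_i:=B$ if chunks $i$ and $i+1$ are in the same window, and $B_i:=1$ otherwise. We claim that
\begin{equation}\label{eq:descent}
a_{i+1}\le\frac{a_i}{2B_i}\cdot\max\Big\{1,\frac{\lambda_i'}{\lambda_i}\Big\}.
\end{equation}

A request of chunk $i$ that is in the pool at the end of time $t-1$ has loss below $1$. Its ball then has radius $\delta/B$, where $\delta$ is its value from Step 1, and so it contains $z$ by \eqref{eq:group}. By Lemma~\ref{lem:inv}(iv), these requests have total loss less than $1$. The other requests of chunk $i$ have weight at least $B_i$ and total loss at least $16$. Each loss in the chunk is at most $2a_i/\lambda_i$. So chunk $i$ has total weight at least $8B_i\lambda_i/a_i$ at the end of time $t-1$.

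To prove \eqref{eq:descent}, we may assume $a>a_i/(2B_i)$. By \eqref{eq:group}, chunk $i$ then lies within $a/25$ of $z$, while $d(z,F_{t-1})\ge0.98a$. The gain of $z$ is therefore at least $(a/2)\cdot8B_i\lambda_i/a_i$. It is at most $2\lambda_i'$ by Lemma~\ref{lem:inv}(iii). This proves \eqref{eq:descent}.

Let $j_i:=\lfloor\log\max\{1,\lambda_i'/\lambda_i\}\rfloor$. The scales and $B$ are powers of two, so \eqref{eq:descent} gives $a_{i+1}\le2^{j_i}a_i/(2B_i)$. By \eqref{eq:nu},
\[
\nu(a_{i+1})\ge\nu(a_i)-j_i+
\begin{cases}m&\text{if chunks $i$ and $i+1$ are in the same window,}\\0&\text{otherwise.}\end{cases}
\]
The first case occurs at least $n-N$ times.

The price stays in $[U/k,U]$ and falls by a factor of at most $B$ per window. The increases of $\log\lambda$ thus sum to at most $\log k+Nm$. The number $j_i$ is at most the sum of the increases between the start of chunk $i$ and the end of chunk $i+1$, and each increase lies in at most two such intervals. Hence $\sum_ij_i\le2\log k+2Nm$. Summing the displayed inequality over $i$ gives
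\[
n\le3N+\frac{\nu_z+2\log k}{m}.
\]
The loss associated with $z$ is at most $18(n+N)$. The lemma follows by summing over $z\in O$, since $\sum_z\nu_z=O(k\log k)$.
\end{proof}

\subsubsection{Total Cost}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:epoch}}]
The bound on the assignment cost is Lemma~\ref{lem:inv}(i). The two easy cases and Lemmas~\ref{lem:unmarked} and~\ref{lem:marked} give $\mathcal L=O(k(B+N+\log k/\log(2B)))$. By Lemma~\ref{lem:move} and \eqref{eq:windows}, the movement is
\[
O\Big(kDs\Big(1+(B-1)s+\frac{\log k}{\log(2B)}\Big)\Big).
\]
Put $y:=(\log k)/s$. If $y<4$, then $B=1$ and the bound is $O(kDs\log k)=O(kD\varphi(s))$. If $y\ge4$, then $1+(B-1)s\le Bs\le(\log k)/\sqrt y$ and $\log(2B)\ge\frac12\log y$. The bound is again $O(kD\varphi(s))$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:upper}}]
Given $\beta>0$, let \emph{epoch} $e\ge0$ consist of the times $t\ge1$ with $2^e\beta\le S_t^*+\beta<2^{e+1}\beta$. At the first time of epoch $e$, we start the algorithm of Proposition~\ref{prop:epoch} with $U:=2^{e+2}\beta$ and some $b\le2^e\beta$. Then $S_t^*+b\le U$ throughout the epoch. We use that $\varphi(s)/s$ is nondecreasing and that $\varphi(Cs)=O(\varphi(s))$ for every constant $C\ge1$.

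For (b), take $b:=\beta$. Epoch $e$ costs $O(kD\varphi(2^e))$ movement. These bounds grow at least geometrically, so the last one dominates.

For (a), take $\beta:=kD\varphi(1/\eps)$ and $b:=\max\{1,\eps2^e\}\beta$. Then $b\le\beta+\eps S_t^*$. The epochs with $2^e\le1/\eps$ together cost $O(\beta)$ movement, as in (b). Each later epoch has $s=4/\eps$ and costs $O(\beta)=O(\eps2^e\beta)$. Hence $M_t=O(\beta+\eps S_t^*)$ and $\cost_t\le(1+O(\eps))S_t^*+O(\beta)$. It remains to divide $\eps$ by a constant.

For (c), take $\beta:=kD\log k$ and $b:=2^{e/2}\beta$. Since $\varphi(s)\le s\log k$, epoch $e$ costs $O(2^{e/2}\beta)$ movement. So both $b$ and $M_t$ are $O(\sqrt{\beta(S_t^*+\beta)})$.
\end{proof}

\section{OMFL: A Lower Bound Analysis}\label{sec:lower}

We first bound the movement of algorithms whose assignment cost is almost optimal.

\begin{proposition}\label{prop:lower}
Let $k\ge16$, $\beta\ge k$ and $s\ge1/2$. There is a finite metric of diameter $1$ with the following property. Suppose that a deterministic online algorithm has $S_t(F_t)\le S_t^*+\beta$ whenever $S_t^*\le s\beta$. Then there is an execution with $S_t^*\le s\beta$ and
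\[
M_t=\Omega\Big(k\Big(\frac{\log k}{\log\log k}+s\log\min\{k,2s\}\Big)\Big).
\]
\end{proposition}

\para{Outline of the Analysis} We give one construction for each of the two terms and use the one whose term is larger. The first is a version of the execution in \cite{GK}, included for completeness.

The second uses blocks of $2w$ facilities. In a good configuration, exactly one of $w$ \emph{selector} facilities in a block is slightly displaced. Its identity dictates the positions of the $w$ \emph{bit} facilities through an error-correcting code. A few requests make the current selector unattractive, and then $\Omega(w)$ bit facilities must move. Once all selectors are too heavy to be displaced, the game is repeated with an eight times smaller displacement. We can afford $\Omega(\log w)$ repetitions.

\subsection{The Uniform Execution}

Take $2k$ points at mutual distance $1$. Let $p$ be the largest integer with $(10p)^p\le k$, so that $p=\Theta(\log k/\log\log k)$. For $0\le i\le p$, put
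\[
q:=10p,\qquad n_i:=q^{p-i},\qquad\Gamma_i:=q^i\lceil4\beta/q^p\rceil .
\]
Then $4\beta\le n_i\Gamma_i\le5\beta$.

First place $\Gamma_0$ requests on each point of a set $V_1$ of size $k+n_1$. Phase $i=1,\dots,p$ starts with a set $V_i$ of $k+n_i$ points that have $\Gamma_{i-1}$ requests each, and no point has more. We repeat the following $k$ times: choose a point of $V_i$ that has $\Gamma_{i-1}$ requests and no facility, and \emph{raise} it to $\Gamma_i$ requests. If $i<p$, we then raise $n_{i+1}$ further points of $V_i$ and let $V_{i+1}$ be the set of points raised in the phase.

The points that are left out of the $k$ choices in phase $i$ hold $n_i\Gamma_{i-1}$ requests at that moment. It follows that $S_t^*\le\sum_{i=1}^pn_i\Gamma_{i-1}\le5p\beta/q=\beta/2$ throughout.

Suppose that at most $k$ points have been raised in phase $i$ and that $f$ of them have no facility. We can move $f$ facilities to these points without uncovering a raised point. This saves at least $f(\Gamma_i-\Gamma_{i-1})\ge f\Gamma_i/2$. Hence $f\le2\beta/\Gamma_i\le n_i/2$.

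At least $n_i$ points of $V_i$ have no facility, so the required choice always exists. Each of the $k$ chosen points had no facility when it was chosen. After the last of them is raised, at least $k-n_i/2\ge k/2$ of them have one. The total movement is therefore at least $pk/2$.

\subsection{The Selector Execution}

We may assume $s\ge2560$, since otherwise the second term is $O(k)$. Choose the parameters as follows.
\begin{itemize}
\item $w\ge8$ is the largest power of two that is at most $\min\{k/2,s/320\}$.
\item $g:=\lfloor k/(2w)\rfloor$, so that $gw\ge k/4$.
\item $\kappa$ is the power of two in $[4\beta/g,8\beta/g)$. In particular, $\kappa\ge w$.
\item $\Lambda$ is such that $\Lambda/\kappa$ is the largest power of two that is at most $s/(40w)$. Thus $\Lambda\ge8\kappa$.
\item $L:=\lfloor\log_8w\rfloor$, and $d_i:=8^{-i}/2$ for the \emph{levels} $i=1,\dots,L$.
\end{itemize}
Let $H_1,\dots,H_w\in\{0,1\}^w$ be the words of the Hadamard code. Any two differ in exactly $w/2$ positions.

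\subsubsection{Lower Bound Execution}

\para{The Metric} There are $k$ \emph{sites}. Of these, $2wg$ are arranged in $g$ blocks, and the others are single \emph{filler} points. A block consists of the following.
\begin{itemize}
\item There are $w$ \emph{selector sites}. Site $j$ is a star with center $c_j$ and leaves $u_{j,1},\dots,u_{j,L}$. The edge to $u_{j,i}$ has length $d_i$.
\item There are $w$ \emph{bit sites}. Site $r$ consists of two points $v_{r,0},v_{r,1}$ at distance $1/16$.
\item For each level $i$ and each \emph{type} $(r,y)\in[w]\times\{0,1\}$, there are $\Lambda/(wd_i)$ \emph{probe} points, which belong to no site. Each is at distance $1-d_i$ from $v_{r,y}$ and from every $u_{j,i}$ with $H_j(r)\ne y$.
\end{itemize}
All other distances between distinct points that are not in a common site equal $1$.

Distances within a site are at most $1/8$, and all others lie in $[15/16,1]$. The distances from an outside point to two points of one site differ by at most the distance between those two points. So the triangle inequality holds.

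\para{The Requests} Begin with $4\Lambda$ requests on every filler point and every point of a bit site. Then go through the levels $i=1,\dots,L$. In level $i$, place one request on each probe of that level, and bring every center up to $\Lambda/(4d_i)\ge4\Lambda$ requests. Then run $\Lambda/(4\kappa)$ \emph{stages}.

At the start of a stage, all centers have the same number $W$ of requests and are called \emph{low}. A stage has $w$ \emph{rounds}. In a round, one low center of each block receives $\kappa/d_i$ further requests and ceases to be low. Thus $\Lambda/4\le Wd_i\le\Lambda/2$ in every stage.

At the start of a round in level $i$, we call a block \emph{tidy with selector $j$} if the following conditions hold.
\begin{itemize}
\item Each of its sites has exactly one facility, and its probes have none.
\item The leaf $u_{j,i}$ is its only occupied leaf of level $i$, and $c_j$ is low.
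\item Fewer than $w/8$ of the points $v_{r,H_j(r)}$, $r\in[w]$, are unoccupied.
\end{itemize}
In a tidy block, the requests of the round go to $c_j$. In any other block, they go to an arbitrary low center.

\subsubsection{Optimal Assignment Cost}

Put one facility in each site, using the centers of the selector sites. Each bit site then costs at most $\Lambda/4$ and each probe at most $1$. Hence, at all times,
\[
S_t^*\le g\Big(\frac{w\Lambda}4+\sum_{i\le L}\frac{2\Lambda}{d_i}\Big)\le5gw\Lambda\le s\beta .
\]

\subsubsection{Online Algorithm Total Cost}

\begin{lemma}\label{lem:tidy}
At the start of every round, at most $g/4$ blocks are not tidy.
\end{lemma}

\begin{proof}
We show that the online configuration can be improved by at least $\kappa$ for each block that is not tidy. This suffices, because $\beta/\kappa\le g/4$.

We first arrange that every site has exactly one facility. Suppose that $h$ sites are empty.
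\begin{itemize}
\item Add a facility to each empty site, at a point with at least $4\Lambda$ requests. Each addition saves at least $3\Lambda$.
\item Delete all facilities on probes. Each deletion costs at most $1$.
\item In a selector site with $n\ge2$ facilities, replace them by one facility at the center. A facility on a leaf saves the probes at most $\Lambda$. So this costs at most $n\Lambda\le2\Lambda(n-1)$.
\item In any other site with several facilities, keep only one. This costs at most $\Lambda/4+L\Lambda/w\le2\Lambda$.
\end{itemize}
There are $k$ sites, so the last three operations remove $h$ facilities in total. We save at least $3h\Lambda-2h\Lambda=h\Lambda$ and change at most $2h$ blocks. The saving is at least $\Lambda/2\ge\kappa$ per changed block.

The cost is now a sum over the blocks. Consider an unchanged block that is not tidy, and let $i$ be the current level. The requests of a bit site cost the same for both positions of its facility. In each level $i'\le i$, the bit facilities are close to exactly $w$ of the $2w$ probe types. Each further type that is close to an occupied leaf saves $\Lambda/w$. So the leaves of one level save at most $\Lambda$ together.

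An occupied leaf of a level $i'<i$ costs the requests at its center at least $Wd_{i'}\ge2\Lambda$. A leaf of a level $i'>i$ saves nothing. We can therefore move the facilities on all such leaves to their centers without increasing the cost.

Let $J$ be the set of selector sites whose leaf of level $i$ is occupied. Measure the cost of the block relative to the case $J=\emptyset$. A single low selector $j$, together with the bit positions $H_j$, achieves $Wd_i-\Lambda$. The block exceeds this value
\begin{itemize}
\item by $\Lambda-Wd_i\ge\Lambda/2$ if $J=\emptyset$,
\item by at least $Wd_i\ge\Lambda/4$ if $|J|\ge2$,
\item by at least $\kappa$ if $J=\{j\}$ and $c_j$ is not low, and
\item by at least $(w/8)(\Lambda/w)=\Lambda/8$ if $J=\{j\}$ and at least $w/8$ bit positions differ from $H_j$.
\end{itemize}
One of these cases applies, and each bound is at least $\kappa$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:lower}}]
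The uniform execution gives the first term. For the second, consider the starts of two consecutive rounds of a stage. By Lemma~\ref{lem:tidy}, at least $g/2$ blocks are tidy at both moments. Each such block has changed its selector, because the old center is no longer low. The two codewords differ in $w/2$ positions, so at least $w/4$ bit points of the block have become occupied. Reaching a bit point from any other point costs at least $1/16$. The total movement is thus at least
\[
L\cdot\frac{\Lambda}{4\kappa}\cdot(w-1)\cdot\frac{gw}{128}.
\]
Since $\Lambda/\kappa>s/(80w)$ and $gw\ge k/4$, this is $\Omega(ksL)=\Omega(ks\log\min\{k,2s\})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lower}}]
Let $A$ be the additive term in the theorem. Take the metric of Proposition~\ref{prop:lower} for $s:=1/(2\eps)$ and $\beta:=2A+4k$. Suppose that an algorithm has $\cost_t\le(1+\eps)\OPT_t+A$ at all times. Whenever $S_t^*\le s\beta$, inequality \eqref{eq:opt} gives
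\[
S_t(F_t)+M_t\le S_t^*+\eps s\beta+2k+A=S_t^*+\beta .
\]
So the proposition applies, and its execution has $M_t\le\beta=2A+4k$. It also has $M_t=\Omega(A/c)$, where $A/c\ge k\log k/\log\log k$. This is a contradiction if $c$ is small enough and $k_0$ is large enough.
\end{proof}

\section{M-OMFL: A Lower Bound Analysis}\label{sec:momfl}

We use two known bounds for the problem of $K$ servers on an \emph{arbitrary} metric with $K+1$ points. The deterministic competitive ratio is at least $K$ \cite{MMS}. The randomized ratio against an oblivious adversary is $\Omega(\log K)$ \cite{BCR}. Both bounds hold even if an additive constant is allowed.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:momfl}}]
For a $k$-element set $X\subset V$, an \emph{$X$-round} places one request on each point outside $X$, and then one request on each point of $X$. We begin with $k$ arbitrary rounds, which affect only the additive constant. From then on, every point has at least $k$ requests, so a feasible configuration occupies $k$ distinct points.

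Let $F$ be a $k$-element set, and let $A$ be the set of points requested so far in the current $X$-round. Then
\[
S_t(F)-S_t^*=|A\setminus F|-\max\{0,|A|-k\}.
\]
This reaches $k$ if and only if $A=V\setminus F$. So exactly one $k$-element set ever becomes infeasible during the round, namely $X$ at the midpoint.

Now consider the metric space of all $k$-element subsets of $V$ with distance $|F\setminus F'|$, and place $K:=\binom nk-1$ servers on it. A server configuration is described by its single uncovered point. A request at $X$ forbids this point to be $X$, and the cost is the distance that the uncovered point travels.

Translate each server request $X$ into an $X$-round. An online M-OMFL algorithm, observed at the midpoints of the rounds, gives an online server algorithm of no larger cost. Conversely, every offline server solution gives a feasible M-OMFL solution of the same cost. Both statements hold up to an additive constant. The two lower bounds therefore transfer, and $\log K=\Theta(n)$.
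\end{proof}

\section{Conclusion}\label{sec:conclusion}

OMFL has a deterministic $(1+\eps)$-competitive algorithm on every finite metric, with an additive term that depends only on $k$, $\eps$ and the diameter. For fixed accuracy, the optimal term is the same as on uniform metrics. For polynomially small $\eps$, general metrics require an additional factor of $\log k$.

We leave two questions open. The first is the exact additive term between these regimes. For $\eps=1/\log k$, for example, our bounds are $\Omega(kD\log k\log\log k)$ and $O(kD\log^2k)$. The second concerns randomization. Both executions in Section~\ref{sec:lower} react to the choices of the algorithm, so they do not exclude an additive term of $O(kD/\eps)$ against an oblivious adversary.

\end{document}
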